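\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Customer Sharing with Independent Private Costs:\\ Competing with Every Mildly Diversified Routing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who reaches customers through intermediaries must persuade the intermediaries to share their contacts and must cover their costs. With public costs, this can be done efficiently and without a deficit. With private costs, information rents accumulate along a trading chain and can destroy almost all gains from trade. We show that a small amount of route diversity prevents this in every network. We assume that the costs are independent, with known distributions of finite support. Call a rule for choosing a chain $w$-spread if, at every cost profile, any $r$ given intermediaries all lie on the chain with probability at most $w^{-r}$. The rule may see all costs, values and links. For a network of $n$ agents and $w\ge C\eps^{-2}\ln(\eps^{-1}\ln n)$, we prove that the virtual cost mechanism obtains the expected welfare of every $w$-spread rule, less an $\eps$ fraction of the value that the rule delivers to buyers. The mechanism needs no prior on the network or on the buyers. It makes truthful reporting and full sharing dominant, and its expected revenue is at least that of the Vickrey auction among the seller's own customers. We also show that $w=\Omega(\log(1/\eps))$ is necessary, and that it is not enough to use each single intermediary rarely.
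\end{abstract}

\section{Introduction}
The customer who values a commodity most is often unknown to its seller. She may belong to the customer group of a dealer or a platform, which the seller can reach only through further dealers. A sale to her needs a whole chain of intermediaries, each of whom must pass on the news of the sale and then bear a cost for handling the commodity. Li, Hao, Zhao and Zhou \cite{LHZZ18} modelled such markets as economic networks. Their customer sharing mechanism (CSM) makes sharing a dominant strategy, allocates efficiently, and earns at least as much as a Vickrey auction among the seller's own customers.

CSM requires the seller to know every intermediary's cost. Its authors observe that this assumption cannot simply be dropped, since one intermediary and one buyer already form a bilateral trade, where the Myerson--Satterthwaite theorem \cite{MS83} applies. On long chains the difficulty is much greater. Every member collects an information rent, and the sum of the rents can make trade almost impossible even when the true costs are far below the buyer's value. One expects competition between routes to help. However, the routes of a network overlap in arbitrary ways, and the private costs themselves determine which routes are competitive. How much competition replaces knowledge of the costs?

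In this paper, we answer this question up to a doubly logarithmic factor, for each fixed accuracy $\eps$ and for independent costs with known finite distributions. We compare with a planner who sees all costs, values and links, and who pays no rents. Her only restriction is that she must diversify: at each cost profile she may use any $r$ given intermediaries together with probability at most $w^{-r}$. In a layered network, for example, it suffices that she spreads each hop evenly over $w$ outlets. Our main theorem states that if
\[
w\ \ge\ C\eps^{-2}\ln(\eps^{-1}\ln n),
\]
where $n$ is the number of agents and $C$ is an absolute constant, then one truthful mechanism has expected welfare at least
\[
\E\big[(1-\eps)\cdot(\text{value of the planner's buyer})-(\text{cost of the planner's chain})\big]
\]
against every such planner. There is no condition on the shape of the network, the length of its chains or the regularity of the distributions. The mechanism keeps the incentive properties of CSM, and it keeps the Vickrey revenue guarantee in expectation over the costs. If the buyers also have independent known distributions, the same comparison holds for the seller's profit. In the other direction, no mechanism has such a guarantee unless $w=\Omega(\log(1/\eps))$, and the restriction on the planner cannot be weakened to the case $r=1$.

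Auctions in which agents decide whom to inform were introduced in \cite{LHZZ17}, and the model with intermediaries was extended to several units in \cite{LHZ22}. Private costs on a known graph are the subject of frugal path auctions \cite{AT07,ESS04,KKT05,CEGP10}, where the worst-case overpayment grows with the length of the paths. Our allocation rule is not new. It is Myerson's rule \cite{Mye81}, which Elkind, Sahai and Steiglitz \cite{ESS04} applied to paths; our contribution is its analysis. When each trade has two private parties, a constant fraction of the gains from trade is attainable \cite{DMSW22}, and the exact fraction is now known to be one half, both for bilateral trade \cite{LQRW26} and for matching markets \cite{BLWZ26,LQW26}. With many indispensable parties, trade collapses, as Mailath and Postlewaite showed \cite{MP90}; our negative examples use their argument. We know of no earlier guarantee of the kind proved here for arbitrary networks and distributions.

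Our notion of diversity is Talagrand's notion of a spread measure \cite{Tal10}. We use the spread lemma \cite{ALWZ21,FKNP21} and the decomposition of Kupavskii and Zakharov \cite{KZ24}. These tools do not give the theorem directly, for two reasons. First, they concern a random set that is independent of the spread measure, whereas our planner chooses her lottery after seeing the same costs that determine the rents. Second, a random set of constant density needs $w$ of order $\log k$ to contain a whole chain of length $k$. The new part of the proof handles both problems by replacing true costs with virtual costs one scale at a time, while leaving the cheap part of the chain undecided.

The rest of the paper proceeds as follows. Section 2 gives the model. Section 3 presents the mechanism, its incentive properties, and two networks on which every mechanism fails. Section 4 proves the guarantee for general networks, and Section 5 concludes.

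\section{The Model}
A \textit{seller} $s$ has one commodity, which she values at zero. There are $n$ other agents, divided into \textit{buyers} and a set $I$ of \textit{intermediaries}. Buyer $j$ has a private value $b_j\ge0$. Intermediary $i$ has a private set $r_i$ of neighbours and a private cost $c_i\ge 0$, which she incurs if the commodity passes through her. At first only the seller's neighbours know of the sale. An informed buyer reports a bid. An informed intermediary reports a cost and shares the news with a set $r_i'\subseteq r_i$.

The costs are independent. Cost $c_i$ has a distribution function $F_i$ with finite support, which the seller knows once $i$ takes part, and $i$ must report a point of this support. None of our bounds depends on the size of the supports. The network and the buyers' values are arbitrary and unknown to the seller. Unless we say otherwise, they are held fixed when we take expectations.

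\begin{defn}
A \textit{trading chain} is a simple path from $s$ to a buyer whose inner nodes are intermediaries. We write $(j,S)$ for a chain with buyer $j$ and set of intermediaries $S$, which may be empty. The chain is \textit{available} if each of its intermediaries has shared the news with her successor. Its \textit{welfare} is $b_j-c(S)$, where $c(S)=\sum_{i\in S}c_i$.
\end{defn}

A mechanism chooses an available chain or no trade, together with payments. Utilities are quasilinear. The seller's \textit{revenue} is what the buyers pay minus what the intermediaries receive.

\begin{defn}
A mechanism is \textit{incentive compatible} (IC) if each agent maximizes her utility by reporting truthfully and, in the case of an intermediary, sharing with all her neighbours, whatever the others would report when informed. It is \textit{individually rational} (IR) if an agent who reports her true value or cost never has negative utility. It is \textit{budget balanced in expectation} if its expected revenue is nonnegative for every network and every profile of values.
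\end{defn}

Thus incentives and participation hold at every profile, and only the budget is averaged over the costs. We next define the benchmark.

\begin{defn}
A \textit{routing rule} assigns to each profile of values and costs a lottery over trading chains and no trade. It is \textit{$w$-spread} if each of these lotteries satisfies
\[
\Pr[\text{a chain $(j,S)$ with $U\subseteq S$ is chosen}]\le w^{-|U|}\qquad\text{for all nonempty }U\subseteq I .
\]
It has \textit{reach} $m$ if the chains in each lottery together contain at most $m$ agents. Its \textit{$\eps$-discounted welfare} is
\[
W_\eps=\E\big[((1-\eps)b_j-c(S))^+\big],
\]
where $(j,S)$ is the chosen chain and no trade counts as zero.
\end{defn}

A routing rule has no incentive or budget constraints, and it may use entirely different agents at different profiles. Every rule has reach $n$. Note that $W_\eps$ is at least the rule's expected welfare minus $\eps\,\E[b_j]$.

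For example, a sale to one of the seller's own customers is $w$-spread for every $w$. Suppose next that the intermediaries are arranged in layers, with links only from one layer to the next. A rule that builds its chain hop by hop, giving no intermediary a conditional probability above $1/w$, is $w$-spread. So is a uniform choice among $w^k$ chains with disjoint sets of at most $k$ intermediaries.

\section{Customer Sharing Mechanism with Virtual Costs}
We first recall ironed virtual costs \cite{Mye81,Elk07}. Let $H_i$ be the greatest convex function on $[0,1]$ lying on or below the point $(0,0)$ and the points $(F_i(\theta),\theta F_i(\theta))$, for $\theta$ in the support of $c_i$. The \textit{virtual cost} $\varphi_i(\theta)$ is the slope of $H_i$ between $\Pr[c_i<\theta]$ and $F_i(\theta)$. We write $\varphi(S)=\sum_{i\in S}\varphi_i(c_i)$. The following facts are standard.

\begin{lemma}\label{virtual}
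(a) The function $\varphi_i$ is nonnegative and nondecreasing. For every $\theta\ge0$ we have $\E[\varphi_i(c_i)\one\{c_i\le\theta\}]\le\theta F_i(\theta)$, with equality if $\theta$ is the largest support point having a given virtual cost.

(b) Consider a mechanism in which truthful reporting is a Bayes--Nash equilibrium with nonnegative interim utilities. The expected payment to $i$ is at least $\E[\varphi_i(c_i)\one\{i\text{ is on the chosen chain}\}]$.
\end{lemma}
\begin{proof}
The function $H_i$ is convex and nonnegative, and $H_i(0)=0$. The expectation in (a) equals $H_i(F_i(\theta))$, and $H_i$ passes through the defining points at its breakpoints and at $1$. This gives (a).

For (b), let $\theta_1<\dots<\theta_z$ be the support. Let $x_a$ be the probability that $i$ is used when her cost is $\theta_a$, and put $x_{z+1}=0$. The incentive constraints make $x_a$ nonincreasing. Those between adjacent costs, together with participation at $\theta_z$, show that type $\theta_a$ is paid at least $\sum_{a'\ge a}(x_{a'}-x_{a'+1})\theta_{a'}$. Her expected payment is thus at least $\sum_a(x_a-x_{a+1})\theta_aF_i(\theta_a)$, and we apply (a) to each term.
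\end{proof}

\begin{framed}
\noindent\textbf{Customer Sharing Mechanism with Virtual Costs (CSM-VC)}\\
\rule{\linewidth}{0.5pt}
\begin{itemize}
\item \textbf{Allocation policy:} Using the reports, give each available chain $(j,S)$ the score $b_j-\varphi(S)$, and give no trade the score $0$. Choose an outcome with the highest score, breaking ties by a fixed order of all possible outcomes.
\item \textbf{Payment policy:} Suppose that $(j,S)$ is chosen.
\begin{itemize}
\item Buyer $j$ pays $\varphi(S)+\Phi_{-j}$, where $\Phi_{-j}$ is the highest score of an outcome in which she does not win.
\item Each $i\in S$ receives her \textit{threshold}, the largest cost she could have reported while remaining on the chosen chain.
\end{itemize}
All other payments are zero.
\end{itemize}
\end{framed}

As an example, let the seller be linked to a buyer of value $2$ and to two intermediaries, both linked to a buyer of value $10$. Each cost is $1$ or $4$ with equal probability, so the virtual costs are $1$ and $7$. Let ties favour the first intermediary. The distant buyer always wins. At the cost profiles $(1,1)$, $(1,4)$, $(4,1)$ and $(4,4)$ she pays $3,3,3$ and $9$, while the chosen intermediary receives $1,4,1$ and $4$. The expected revenue is $2$, whereas the local Vickrey auction earns nothing.

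Let $\Phi$ denote the highest score when all agents are truthful and share fully.

\begin{prop}\label{incentives}
CSM-VC is IC, IR and budget balanced in expectation. Its expected revenue is at least the revenue of the Vickrey auction among the seller's own customers, and its expected welfare is at least $\E[\Phi]$.
\end{prop}
\begin{proof}
Buyer $j$ faces the price $\Phi_{-j}$ plus the least virtual cost of an available chain to her. This price does not depend on her bid. She wins if her bid is above it and loses if her bid is below it, so truthful bidding is optimal and gives nonnegative utility.

Consider intermediary $i$. An agent who can be informed only through $i$ lies on no available chain that avoids $i$. Hence the outcomes avoiding $i$, and their scores, do not depend on her report. Raising her reported cost weakly lowers the scores of the chains through her, and hiding neighbours removes some of these chains. For each sharing set $r_i'$ she is therefore used exactly when her report is at most a threshold $\theta(r_i')$, possibly $-\infty$, and $\theta(r_i')\le\theta(r_i)$. Any report with sharing set $r_i'$ gives her at most $(\theta(r_i')-c_i)^+$, and her true cost gives exactly this amount. This proves IC and IR.

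The allocation depends on $c_i$ only through $\varphi_i(c_i)$. So a finite threshold is the largest support point with a given virtual cost. Conditioning on the other costs and using the equality in Lemma \ref{virtual}(a), we find that the expected total payment to the intermediaries is $\E[\varphi(S)]$, where $S=\emptyset$ if there is no trade. The expected revenue is thus $\E[\Phi_{-j}\one\{\text{trade}\}]$, where $j$ is the winner. When there is trade, $\Phi_{-j}$ is nonnegative and at least the second highest bid of the seller's own customers. When there is none, all these bids are zero. This proves the revenue claims. Finally, each intermediary is paid at least the cost she incurs, so $\E[c(S)]\le\E[\varphi(S)]$ and the expected welfare is at least $\E[\Phi]$.
\end{proof}

It remains to bound $\E[\Phi]$ from below. Before doing so, we show what cannot be achieved. Call a mechanism \textit{admissible} if truthful reporting is a Bayes--Nash equilibrium with nonnegative interim utilities and the expected revenue is nonnegative. Such a mechanism may even know the network and the buyers' values.

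\begin{prop}\label{limits}
In each of the following cases there is a sequence of networks, cost distributions and routing rules for which $W_\eps\to\infty$, while the best expected welfare of an admissible mechanism tends to $0$.
\begin{itemize}
\item[(a)] $\eps=1/2$, and at every profile the rule uses each intermediary with probability at most $n^{-1/2}$.
\item[(b)] $w\ge1$ is any fixed integer, $\eps=2^{-2w-3}$, and the rule is $w$-spread.
\end{itemize}
\end{prop}
\begin{proof}
Both networks have a single buyer, of value $v$. Suppose that, except with probability $\zeta$, every chain has $\varphi(S)\ge v+g$, where $g>0$. If an admissible mechanism trades with probability $\tau$, the buyer pays at most $\tau v$ in expectation. By Lemma \ref{virtual}(b),
\[
0\le\E[(v-\varphi(S))\one\{\text{trade}\}]\le\zeta v-(\tau-\zeta)g .
\]
The welfare is therefore at most $\tau v\le\zeta v(1+v/g)$. In both cases below, $v$ and $g$ are linear in a parameter $k$ and $\zeta$ is exponentially small in $k$.

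(a) Take $\lceil e^{k/1024}\rceil$ disjoint chains of $k$ intermediaries, and let $v=k/2$. Each cost is $1$ with probability $1/8$ and $0$ otherwise, so the virtual costs are $8$ and $0$. By Hoeffding's inequality, a given chain has $\varphi(S)\le 3k/4$ with probability at most $e^{-k/512}$. We may thus take $g=k/4$ and $\zeta=2e^{-k/1024}$. A uniformly random chain has $W_{1/2}\ge k/8$, and for large $k$ it uses each intermediary with probability at most $n^{-1/2}$.

(b) Take $k$ layers of $w$ intermediaries between the seller and the buyer, with all links between consecutive layers. Put $\delta=2^{-2w-1}$. Each cost has support points $1-2^{-a}$ with $F_i(1-2^{-a})=2^a\delta$ for $a=0,\dots,2w$, and equals $1$ with the remaining probability. Then $\E[c_i]=1-(w+1)\delta$, and every positive cost has virtual cost at least $1$. Let $v=k(1-(w+\frac12)\delta)$. A uniformly random chain is $w$-spread and has $W_\eps\ge k\delta/4$. The virtual cost of any chain is at least the number of layers without a zero cost, whose mean is at least $k(1-w\delta)$. By Hoeffding's inequality we may take $g=k\delta/4$ and $\zeta=e^{-k\delta^2/8}$.
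\end{proof}

In particular, no mechanism approximates the unrestricted optimum, and many disjoint routes do not by themselves help. The condition on sets of intermediaries is essential, and $w$ must grow as $\eps$ falls. The next section shows that $w$ need hardly grow with the network.

\section{Efficiency in General Economic Networks}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, $m\ge3$ and $w\ge C\eps^{-2}\ln(\eps^{-1}\ln m)$. For every network, every profile of values and all independent, finitely supported cost distributions, the expected welfare of CSM-VC is at least the $\eps$-discounted welfare of every $w$-spread routing rule of reach $m$.
\end{theorem}

The mechanism does not depend on $\eps$, $w$ or $m$, so the guarantee holds for all their allowed values at once. The proof uses nothing about paths. An \textit{option} is a pair $(v,S)$ with $v>0$ and $S\subseteq I$. We prove the following inequality.

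\begin{theorem}\label{core}
Let $\eps,m,w$ and the cost distributions be as in Theorem \ref{main}, and let $\mathcal O$ be a finite set of options. For each cost profile, take a lottery that chooses an option $(v,S)\in\mathcal O$ or nothing. Suppose that each lottery involves at most $m$ values and at most $m$ intermediaries, and satisfies $\Pr[U\subseteq S]\le w^{-|U|}$ for all nonempty $U\subseteq I$. Then
\[
\E\Big[\max_{(v,S)\in\mathcal O}(v-\varphi(S))^+\Big]\ \ge\ \E\big[((1-\eps)v-c(S))^+\big],
\]
where on the right $(v,S)$ is drawn from the lottery and choosing nothing counts as zero.
\end{theorem}

Theorem \ref{main} follows from this and Proposition \ref{incentives}, with one option $(b_j,S)$ for each chain to a buyer of positive value.

The idea of the proof is to lower a scale $t$ gradually, charging virtual costs above $t$. Below $t$, a small random set of intermediaries is charged roughly the true cost at most, while the others are charged as if their cost were $t$. We will see that this overcharge pays for the next decrease of $t$. We cannot afford it on every member of a long chain, so most of the chain is left as a lottery in which no single intermediary matters much. We commit only to the expensive members and to those whom they nearly determine. These are so few that we can choose almost all of them inside the random set.

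We fix the parameters
\[
\kappa=\frac{\eps}{4},\qquad p=\frac{\kappa}{32},\qquad L=3+\lceil\log_2m\rceil,\qquad M=2\ln(m+1)+\ln\frac L\kappa ,
\]
and let $\Lambda$ be the least power of two with $\Lambda\ge4L^2(M+1)/\kappa$. Since $\log_2\Lambda=O(\ln(\eps^{-1}\ln m))$, we can choose $C$ so that
\begin{equation}\label{wbig}
w\ge 8e\,p^{-2}\log_2\Lambda .
\end{equation}
A \textit{$p$-random set} contains each intermediary independently with probability $p$.

\begin{defn}
Let $\nu$ be the distribution of a random set $T\subseteq I$, and let $0<q<1$. The \textit{exposure} of $\nu$ is
\[
D_q(\nu)=\max_{U\subseteq I}\ \ln\frac{\nu(U\subseteq T)}{q^{|U|}} .
\]
For a distribution on pairs $(v,T)$, the exposure is that of $T$.
\end{defn}

Exposure is nonnegative, as $U=\emptyset$ shows, and it is zero exactly when $\nu$ is $(1/q)$-spread. Two facts follow directly from the definition.
\begin{itemize}
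\item[(E1)] Conditioning on an event of probability $y>0$ gives exposure at most $D_q(\nu)+\ln(1/y)$.
\item[(E2)] If $\nu(U\subseteq T)=y>0$, the law of $T\setminus U$ given $U\subseteq T$ has exposure at most $D_q(\nu)-\ln(y/q^{|U|})$.
\end{itemize}

The next lemma is a known form of the spread lemma \cite{ALWZ21,FKNP21,Rao20}. We include a proof, based on the resampling argument of \cite{MNSZ22}.

\begin{lemma}\label{spread}
Let $X$ be a random subset of $I$ with $\Pr[U\subseteq X]\le a^{|U|}$ for all $U$, where $a>0$. Let $d$ be a positive integer with $4ad\le p$. Then $X$ can be coupled with a $p$-random set $R$ so that $\E|X\setminus R|\le2^{-d}\,\E|X|$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $X$, let $R_1$ be an independent $4a$-random set, and put $G=X\cup R_1$. The density of $G$ with respect to the law of $R_1$ is $\lambda(G)=\sum_{x\subseteq G}\mu(x)(4a)^{-|x|}$. Draw $X'$ afresh from the conditional law of $X$ given $G$. That is, $X'=x$ with probability $\mu(x)(4a)^{-|x|}/\lambda(G)$ for $x\subseteq G$. Then $X'$ has law $\mu$, and $X'\setminus R_1\subseteq X\cap X'$. Since $\Pr[x'\subseteq x\cup R_1]=(4a)^{|x'\setminus x|}$,
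\[
\E\big[\lambda(G)\,4^{|X\cap X'|}\,2^{-|X|}\big]=\sum_x\mu(x)2^{-|x|}\sum_{x'}\mu(x')a^{-|x\cap x'|}\le1 .
\]
The inequality holds because each of the $2^{|x|}$ possible intersections contributes at most $1$ to the inner sum. Now $\E[\ln\lambda(G)]$ is a relative entropy and so is nonnegative. Jensen's inequality gives $\E|X'\setminus R_1|\le\E|X\cap X'|\le\frac12\E|X|$.

The remainder $X'\setminus R_1$ lies in $X$, which is independent of $R_1$. It therefore satisfies the hypothesis of the lemma conditionally on $R_1$. By induction, given $R_1$, we can couple it with $d-1$ independent $4a$-random sets whose removal shrinks its expected size by a further factor $2^{d-1}$. Their joint law does not depend on $R_1$, so all $d$ sets are independent. Their union is a random set of density at most $4ad$, which we enlarge independently to a $p$-random set $R$. The pair $(X',R)$ is the required coupling.
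\end{proof}

We combine this with the peeling procedure of \cite{KZ24}. The result says that we can fix the value and the expensive members of a random option, and keep the rest almost as spread as before.

\begin{lemma}\label{commit}
Let $q\le e/w$ and $h\ge1$. Let $\mu$ be a distribution on pairs $(v,T)$ that involves at most $m$ values and $m$ intermediaries. Let $K\subseteq I$ satisfy $|T\cap K|\le h$ throughout the support of $\mu$. Then there is a set $U$ with
\[
D':=D_q(\mu)-|U|\ln(1/p)\ge0
\]
and a random experiment with the following properties. It always outputs a $p$-random set $R$. With probability at least $1-\kappa/L$ it succeeds and also outputs a value $v$, a set $Y$ and a distribution $\nu$ such that
\begin{itemize}
\item[(i)] for all $T\in\supp\nu$, the sets $U,Y,T$ are disjoint, $(v,U\cup Y\cup T)\in\supp\mu$, and $T\cap K=\emptyset$;
\item[(ii)] $D_{q'}(\nu)=0$, where $q'=e^{1/L}q$.
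\end{itemize}
Moreover, putting $Y=\emptyset$ on failure and $N=L(D'+Mh)$, we have $|Y|\le N$ and $\E|Y\setminus R|\le N/\Lambda^2$.
\end{lemma}
\begin{proof}
Let $U$ be a largest set with $\mu(U\subseteq T)\ge(q/p)^{|U|}$, and let $\mu_1$ be the law of $(v,T\setminus U)$ given $U\subseteq T$. Maximality gives $D_{q/p}(\mu_1)=0$, and (E2) gives $0\le D_q(\mu_1)\le D'$.

Divide the support of $\mu_1$ into classes according to $(v,T\cap K)$. There are at most $m(m+1)^h\le(m+1)^{2h}$ classes. In each class, repeat the following step while the remaining pairs have $\mu_1$-mass at least $e^{-Mh}$. Let $\mu_2$ be $\mu_1$ conditioned on these pairs, and let $Y$ be a largest set with $\mu_2(Y\subseteq T)\ge(q')^{|Y|}$. Remove the remaining pairs of the class with $Y\subseteq T$, and call them a \textit{piece}. Associate with the piece its value $v$, the set $Y$, and the law $\nu$ of $T\setminus Y$ on the piece.

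Maximality of $Y$ gives (ii). It also forces $Y$ to contain the set $T\cap K$ common to the class, which gives (i). By (E1),
\[
(q')^{|Y|}\le\mu_2(Y\subseteq T)\le e^{D'+Mh}q^{|Y|},
\]
so $|Y|\le N$. The pairs that belong to no piece have mass at most $(m+1)^{2h}e^{-Mh}=(\kappa/L)^h\le\kappa/L$.

Draw a pair from $\mu_1$ and output the data of its piece, failing if it has none. The set $Y$ is contained in the drawn set, so it satisfies the hypothesis of Lemma \ref{spread} with $a=q/p$. By \eqref{wbig} we may take $d=2\log_2\Lambda$ there. Drawing $R$ given $Y$ from that coupling completes the experiment.
\end{proof}

Next we define the intermediate problems. A \textit{stage} is a pair $(B,t)$, where $B$ is an integer power of $\Lambda$ and $t\in\{B,B/2,B/4,\dots,B/\Lambda\}$. Take a $p$-random set $R_B$ for each $B$, and let $R_*$ be the union of two further $p$-random sets. All these sets are independent of one another and of the costs. At stage $(B,t)$, the \textit{fee} of intermediary $i$ is given by the first applicable line of
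\[
f_i=\begin{cases}
0&\text{if }i\in R_*,\\
2B/\Lambda^2&\text{if }i\in R_B,\\
2B/\Lambda&\text{if }i\in R_{\Lambda B},\\
\infty&\text{otherwise.}
\end{cases}
\]
For $F_i(x)>0$ let $\bar\varphi_i(x)=\E[\varphi_i(c_i)\mid c_i\le x]$. By Lemma \ref{virtual}(a), $\bar\varphi_i$ is nondecreasing and $0\le\bar\varphi_i(x)\le x$. Let $\hat c_i$ be the least integer power of two that is at least $c_i$, with $\hat c_i=0$ if $c_i=0$. The \textit{price} of $i$ at stage $(B,t)$ is
\[
\pi_i=\begin{cases}
\varphi_i(c_i)&\text{if }c_i>t,\\
\min\{\bar\varphi_i(t)+\kappa t,\ \ \bar\varphi_i(c_i)+\kappa\hat c_i+f_i\}&\text{if }c_i\le t.
\end{cases}
\]
These prices appear only in the analysis. They are nonnegative, and
\begin{equation}\label{pricebound}
\pi_i\le\min\{2t,\ (1+2\kappa)c_i+f_i\}\qquad\text{whenever }c_i\le t .
\end{equation}

The \textit{level} $\ell$ of a value $v$ at stage $(B,t)$ is the number of integer powers of $\Lambda$ in the interval $[B,\Lambda v)$, or $L$ if this number exceeds $L$. Put $q_\ell=e^{(\ell+1)/L}/w$, so that $q_\ell\le e/w$ for $\ell<L$.

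\begin{defn}
A \textit{plan} at stage $(B,t)$ consists of a value $v$ of some level $\ell$, a set $Z$ of \textit{committed} intermediaries, and a distribution $\nu$ on subsets of $I\setminus Z$, such that
\begin{itemize}
\item $(v,Z\cup T)\in\mathcal O$ for every $T\in\supp\nu$, and these options together involve at most $m$ intermediaries;
\item every member of every $T\in\supp\nu$ has cost at most $B/\Lambda$;
\item if $\ell=L$, then $\supp\nu=\{\emptyset\}$.
\end{itemize}
The \textit{worth} of the plan is
\[
\Big(1-2\kappa+\frac{2\kappa\ell}{L}\Big)v\ -\ \sum_{i\in Z}\pi_i\ -\ (1+2\kappa)\max_{T\in\supp\nu}c(T)\ -\ 2t\,D_{q_\ell}(\nu).
\]
Let $V_{B,t}$ be the maximum of $0$ and the worths of all plans.
\end{defn}

The maximum is attained, because for each of the finitely many pairs $(v,Z)$ the worth is upper semicontinuous on the compact set of allowed $\nu$. The quantity $V_{B,t}$ is a function of the costs and the random sets. We show that its expectation starts above the benchmark and never decreases from one stage to the next. Let $B_0$ be a power of $\Lambda$ that is at least every possible cost and at least $\Lambda v$ for every option.

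\begin{lemma}\label{start}
$\E[V_{B_0,B_0}]\ge\E[((1-\eps)v-c(S))^+]$, where $(v,S)$ is drawn from the lottery.
\end{lemma}
\begin{proof}
Fix the costs and put $u=(1-2\kappa)v-(1+2\kappa)c(S)$, with $u=0$ if nothing is chosen. Fix $x>0$ such that $y=\Pr[u\ge x]$ is positive, and let $\mu$ be the lottery conditioned on $u\ge x$. Then $D_{1/w}(\mu)\le\ln(1/y)$. Apply Lemma \ref{commit} with $q=1/w$, $K=\emptyset$ and $h=1$. Realize $R_*$ as the union of the resulting set $R$ and an independent $p$-random set.

Suppose that the experiment succeeds and $U\cup Y\subseteq R_*$. Every option in the support of $\mu$ has level $0$ and satisfies $c(S)\le v\le B_0/\Lambda$, so $(v,U\cup Y,\nu)$ is a plan. Its exposure term vanishes, and by \eqref{pricebound} its worth is at least $x$.

Success has probability at least $1/2$, so $\E[\,|Y\setminus R|\mid\text{success}]\le2N/\Lambda^2$. The second random set covers $U\cup(Y\setminus R)$ with conditional probability $p^{|U|+|Y\setminus R|}$. By Jensen's inequality,
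\[
\Pr[V_{B_0,B_0}\ge x]\ \ge\ (1-\kappa/L)\,p^{|U|}\,p^{2N/\Lambda^2}.
\]
Since $\ln(1/p)\le\Lambda$ and $N=L(D'+M)$,
\[
\frac{2N\ln(1/p)}{\Lambda^2}\le\frac{2L(D'+M)}{\Lambda}\le\frac{\kappa(D'+M)}{M+1}\le D'+\kappa .
\]
Also $p^{|U|}e^{-D'}=e^{-D_{1/w}(\mu)}\ge y$. Hence $\Pr[V_{B_0,B_0}\ge x]\ge(1-\kappa/L)e^{-\kappa}y\ge(1-2\kappa)y$. Integrating over $x$ and averaging over the costs gives $\E[V_{B_0,B_0}]\ge(1-2\kappa)\E[u^+]$. Finally, $(1-2\kappa)u\ge(1-4\kappa)v-c(S)$ and $4\kappa=\eps$.
\end{proof}

The next lemma is the central step, and the only one that uses the independence of the costs.

\begin{lemma}\label{halve}
If $(B,t)$ and $(B,t/2)$ are stages, then $\E[V_{B,t/2}]\ge\E[V_{B,t}]$.
\end{lemma}
\begin{proof}
The two stages have the same plans and the same fees. We change the prices from scale $t$ to scale $t/2$ for one intermediary at a time, keeping the coefficient $2t$ of the exposure. Halving that coefficient afterwards can only increase every worth. So it suffices to show that changing the price of a single intermediary $i$, from $\pi$ to $\pi'$, does not decrease the expected maximum.

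Condition on the costs and fees of all other intermediaries. Only the \textit{type} $(c_i,f_i)$ remains random. Its two coordinates are independent, and $\Pr[f_i=\infty]\ge1-4p$. We proceed in two steps.

\medskip\noindent
1. We first show that the type of $i$ matters little unless she is committed. Call a plan with $i\notin Z$ \textit{light} if $\nu(i\in T)\le eq_\ell$, and \textit{heavy} otherwise. Given a heavy plan, we can condition $\nu$ on $i\in T$ and move $i$ to $Z$. By (E2), the exposure falls by at least $1$. The added price $\pi$ is at most $2t$ by \eqref{pricebound}, since $c_i\le B/\Lambda\le t$. The maximum of $c(T)$ does not rise. Thus, before the change of price, heavy plans can be ignored.

If no plan commits $i$, there is nothing to prove. Otherwise, let $\beta$ be the largest worth of a plan that commits $i$, with her own price left out. Let $\alpha$ be the maximum of $0$ and the worths of the light plans. Define $\alpha_0$ in the same way, using only plans that do not involve $i$ at all. Neither $\beta$ nor $\alpha_0$ depends on the type of $i$.

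In a light plan, $\nu(i\in T)\le e^2/w\le1/2$. By (E1), conditioning on $i\notin T$ raises the exposure by at most $2e^2/w$. This lowers the worth by at most $4e^2t/w$, which is at most $\kappa t/4$ by \eqref{wbig}. Therefore
\[
\alpha_0\le\alpha\le\alpha_0+\kappa t/4\qquad\text{at every type.}
\]
Put $\rho=\beta-\alpha$. Its values at any two types differ by at most $\kappa t/4$. The maximum before the change is $\alpha+(\rho-\pi)^+$, and the maximum after it is at least $\alpha+(\rho-\pi')^+$. It remains to prove that $\E[\Delta]\ge0$, where
\[
\Delta=(\rho-\pi')^+-(\rho-\pi)^+ .
\]

\medskip\noindent
2. We may assume that $\Delta<0$ at some type. Let $\theta$ be the largest cost of such a type. We have $\pi'=\pi$ when $c_i>t$, and $\pi'\le\pi$ when $c_i\le t/2$. So $t/2<\theta\le t$, and $\theta$ rounds up to the power of two $t$. At this type, $\rho>\pi\ge\bar\varphi_i(\theta)+\kappa t$. By step 1, at every type,
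\[
\rho\ \ge\ z:=\bar\varphi_i(\theta)+\tfrac34\kappa t,\qquad\text{where }0<z\le2t .
\]

Types with $c_i>\theta$ have $\Delta\ge0$. For types with $c_i\le\theta$,
\[
\Delta\ \ge\ (\rho-\pi')-(\rho-\pi)^+\ =\ \min\{\rho,\pi\}-\pi'\ \ge\ z\,\one\{f_i=\infty\}-\pi',
\]
because $\min\{\rho,\pi\}\ge0$ always, and $\pi=\bar\varphi_i(t)+\kappa t\ge z$ when $f_i=\infty$. The new price equals $\varphi_i(c_i)$ when $c_i>t/2$. When $c_i\le t/2$, it exceeds the average of $\varphi_i(c_i)$ over this event by at most $\kappa t/2$. Hence $\E[\pi'\mid c_i\le\theta]\le\bar\varphi_i(\theta)+\kappa t/2$, and
\[
\E[\Delta\mid c_i\le\theta]\ \ge\ (1-4p)z-\bar\varphi_i(\theta)-\frac{\kappa t}{2}\ =\ \frac{\kappa t}{4}-4pz\ \ge\ \frac{\kappa t}{4}-8pt\ =\ 0 .\qedhere
\]
\end{proof}

Once $t$ has fallen to the cap on the costs of uncommitted intermediaries, we must lower that cap. This is where Lemma \ref{commit} is used again.

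\begin{lemma}\label{block}
For every integer power $B$ of $\Lambda$, we have $\E[V_{B,B}]\ge\E[V_{\Lambda B,B}]$.
\end{lemma}
\begin{proof}
Condition on the costs and on all random sets except $R_B$. This determines $V_{\Lambda B,B}$, which we may assume positive. Let $(v,Z,\nu)$ be a plan attaining it, and let $\ell$ be the level of $v$ at the old stage $(\Lambda B,B)$. Since the worth is positive,
\begin{equation}\label{positive}
\max_{T\in\supp\nu}c(T)\le v\qquad\text{and}\qquad 2B\,D_{q_\ell}(\nu)\le v .
\end{equation}
No price rises from the old stage to the new one. Indeed, $t=B$ at both, and the sets $R_*$ and $R_{\Lambda B}$ give the same fees at both. The set $R_{\Lambda^2B}$ is dropped, but its fee $2B$ was too high to affect any price. There are three cases.

\medskip\noindent
1. The level of $v$ does not change. Then either $\ell=L$, or $v\le B/\Lambda$. By \eqref{positive}, the same triple is a plan at the new stage, and its worth has not fallen.

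\medskip\noindent
2. The level rises from $L-1$ to $L$. Then $B<\Lambda^{2-L}v$. Choose any $T\in\supp\nu$ and commit all its members, leaving nothing uncommitted. Their costs are at most $B$. By \eqref{pricebound} and $\Lambda^{L-3}\ge m$, their prices add up to at most $2Bm\le2v/\Lambda\le2\kappa v/L$. The rise in level adds $2\kappa v/L$ to the worth, which covers this amount.

\medskip\noindent
3. The level rises to $\ell+1<L$. Then $h=\Lambda v/B>1$. Let $K=\{i:c_i>B/\Lambda\}$. By \eqref{positive}, $|T\cap K|\le h$ on the support of $\nu$, and $D_{q_\ell}(\nu)\le h$. Apply Lemma \ref{commit} to $\nu$, with the single value $v$ and with $q=q_\ell$. Here $N\le L(M+1)h$. On success we obtain $Y$ and a distribution $\nu'$, and $(v,Z\cup U\cup Y,\nu')$ is a plan at the new stage with exposure zero.

Each member of $U$ has price at most $2B$, and $|U|\le D_{q_\ell}(\nu)$. The old exposure term therefore pays for $U$. Identify $R_B$ with the random set of Lemma \ref{commit}. By \eqref{pricebound}, each $i\in Y$ has price at most
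\[
(1+2\kappa)c_i+2B/\Lambda^2+2B\,\one\{i\notin R_B\}.
\]
By part (i) of the lemma, $c(Y)+\max_{T\in\supp\nu'}c(T)\le\max_{T\in\supp\nu}c(T)$. So the new plan is worth at least
\[
V_{\Lambda B,B}+\frac{2\kappa v}{L}-\frac{2B|Y|}{\Lambda^2}-2B\,|Y\setminus R_B| .
\]
On failure we use $V_{B,B}\ge0$. The first two terms above add up to at most $v$, so failure loses at most $\kappa v/L$ in expectation. The last two terms lose at most
\[
\frac{4BN}{\Lambda^2}\le\frac{4L(M+1)v}{\Lambda}\le\frac{\kappa v}{L}
\]
in expectation. The conditional expectation of $V_{B,B}$ is thus at least $V_{\Lambda B,B}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Choose a power $B\le B_0$ of $\Lambda$ that is smaller than every positive support point, and so small that every value has level $L$. Stage $(B,B)$ is reached from $(B_0,B_0)$ by finitely many steps of the kinds in Lemmas \ref{halve} and \ref{block}. Hence $\E[V_{B,B}]\ge\E[V_{B_0,B_0}]$.

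At stage $(B,B)$, every plan is a fully committed option $(v,Z)\in\mathcal O$, with worth $v-\sum_{i\in Z}\pi_i$. If $c_i>0$, then $\pi_i=\varphi_i(c_i)$. If $c_i=0$, then $\varphi_i(c_i)=0$ by Lemma \ref{virtual}(a), so $\pi_i\ge\varphi_i(c_i)$. Therefore $V_{B,B}\le\max_{(v,S)\in\mathcal O}(v-\varphi(S))^+$, and Lemma \ref{start} completes the proof.
\end{proof}

Theorem \ref{core} also gives a guarantee for revenue. Suppose now that the buyers' values have known distributions with finite support, and are independent of one another and of the costs. Let $\psi_j$ be the ironed virtual value function of buyer $j$, which is nondecreasing. We use the counterpart of Lemma \ref{virtual} for buyers \cite{Mye81,Elk07}. In any mechanism that is Bayesian incentive compatible and interim individually rational for the buyers, their expected total payment is at most the expected ironed virtual value of the winner. Equality holds for a deterministic monotone allocation that depends on the bids only through the $\psi_j$, if the winner pays her least winning support point.

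\begin{corollary}
Let $\eps,m,w$ be as in Theorem \ref{main}, and let the values be distributed as above. Run CSM-VC with $\psi_j(b_j)$ in place of $b_j$, and charge the winner her least winning support point. This mechanism is IC and IR. Consider any other mechanism that observes all costs and links, is Bayesian incentive compatible and interim individually rational for the buyers, and uses a $w$-spread routing rule of reach $m$. If it collects $P$ from the buyers and incurs total cost $Q$ in expectation, then the expected revenue of our mechanism, over values and costs, is at least $\max\{0,(1-\eps)P-Q\}$.
\end{corollary}
\begin{proof}
IC and IR follow as in Proposition \ref{incentives}. By the two payment identities, the expected revenue equals the expected highest score, which is nonnegative. Condition on the values and apply Theorem \ref{core} to the options $(\psi_j(b_j),S)$ with $\psi_j(b_j)>0$. The expected highest score is then at least $\E[(1-\eps)\psi_j(b_j)-c(S)]$, where $(j,S)$ is the chain of the other mechanism. This is at least $(1-\eps)P-Q$.
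\end{proof}

We end this section with an illustration. Suppose that a planner, after seeing all costs, selects a buyer and $k$ disjoint layers of $w$ intermediaries that are fully linked from the seller to that buyer, and then picks one member of each layer at random. The layers may lie anywhere in an arbitrarily large network and may change with the costs. Her rule is $w$-spread and has reach $wk+1$. For fixed $\eps$, Theorem \ref{main} shows that CSM-VC obtains her discounted welfare once $w$ is a sufficiently large multiple of $\log\log k$. By comparison, a random half of the intermediaries is likely to miss one of the layers entirely unless $w$ is of order $\log k$.

\section{Conclusions}
Private costs rule out efficient customer sharing, and on long chains they can rule out nearly all trade. We have shown that the loss comes essentially from reliance on particular groups of intermediaries. Against any rule whose routes are spread by a factor of order $\eps^{-2}\ln(\eps^{-1}\ln n)$, hidden costs and hidden links together lose at most an $\eps$ fraction of the value delivered. Theorem \ref{core} concerns arbitrary sets of intermediaries, so it applies to hiring any kind of team as well as to buying a chain.

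The result has limits. It needs independent costs with known distributions, and the budget is balanced in expectation rather than at each profile. The benchmark is the best spread rule; Proposition \ref{limits} shows that the unrestricted optimum is out of reach. The constant in \eqref{wbig} is large, and we have not tried to optimize it.

Two questions remain open. First, the spread needed for accuracy $\eps$ lies between $\Omega(\log(1/\eps))$ and $O(\eps^{-2}\ln(\eps^{-1}\ln n))$, and we do not know whether it must depend on $n$ at all. Second, we do not know whether a mechanism without knowledge of the cost distributions can have a similar guarantee while keeping full sharing a dominant strategy.

\end{document}
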